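# Dimension-free nonparametric priors: classification and approximation by probit stick-breaking

Claude

*Autonomous unpublished manuscript*

**Summary.** Call a prior for a collection of distributions *dimension-free* if it is defined for any number of Euclidean predictors, is continuous in probability, and depends on the locations only through their distances. Schoenberg's theorem describes the covariances of such priors. We describe their laws. First, each is a limit, in finite-dimensional distributions, of probit stick-breaking processes with constant atoms whose sticks share finitely many Gaussian factors, with loadings that may depend on the atoms. Independent sticks do not suffice. Second, dimension-free priors correspond one-to-one to the reversible measures of an explicit Markov semigroup. Given a hyperparameter, each prior is a function of the distance to the origin and of a possibly infinite-dimensional Gaussian field built from linear and squared exponential kernels. When this field is finite-dimensional, we solve the reversibility condition explicitly.

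Keywords: Nonparametric Bayes; Stick-breaking Prior; Gaussian Process; Isotropy; Schoenberg's Theorem; Detailed Balance

## 1. Introduction

Dependent mixture models describe a response observed at a location or predictor value $s$ through

$$y(s)\sim\int k(\cdot\mid\theta)\,G_s(d\theta),$$

with a prior on the whole collection $\{G_s\}$. Since MacEachern (1999), such priors have been built by letting either the atoms (Gelfand et al., 2005) or the weights (Griffin & Steel, 2006; Dunson & Park, 2008) vary with $s$; see Quintana et al. (2022) for a review. The probit stick-breaking process (PSBP) of Rodríguez & Dunson (2011) obtains the weights by passing Gaussian processes through the normal distribution function. Its authors present generality as a main advantage of the construction.

Theoretical support for that claim has concerned large support and posterior consistency (Barrientos et al., 2012; Pati et al., 2013). Such results identify the collections that a prior can learn. They leave open which prior beliefs about dependence can be expressed, and whether anything is lost by starting from Gaussian processes.

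We answer these questions for priors that share a basic symmetry of the PSBP. With exponential, Matérn or squared exponential correlations, the PSBP sees only distances and makes sense in every dimension. We show that, after shared factors are added to its sticks, the PSBP approximates *every* stochastically continuous prior with this symmetry. We then classify these priors exactly. The symmetry forces a latent Gaussian structure, restricts its kernels to a one-parameter family, and reduces to detailed balance for a Markov semigroup.

The closest earlier results concern second moments or rotations. Schoenberg (1938, 1942) characterized the isotropic covariances valid in all Euclidean spaces and on all spheres, and Berman (1980) studied the Gaussian fields in the spherical case. Emery et al. (2026) treat two-point realizability for indicator fields. Kallenberg (1995) represented rotatable multilinear random functionals by multiple Wiener–Itô integrals. Our Lemma 1, on rotation-invariant fields, is a close relative of his theorem and serves only as a tool. The contribution here is the treatment of translations and the approximation by probit sticks. The link between changing the origin and reversibility has a precedent for trees in Aldous (1985). For a single distribution, approximation of arbitrary priors by mixtures of Dirichlet processes appears in Dalal & Hall (1980).

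Section 2 presents the approximation theorem and Section 3 the classification. Section 4 gives illustrations and Section 5 discusses limitations. The theorems are proved in the appendices.

## 2. Probit stick-breaking approximations to dimension-free priors

Let $S=\bigcup_q\mathbb R^q$ be the space of finitely supported sequences, with the Euclidean norm and basis $e_1,e_2,\ldots$. Let $M$ be the space of probability measures on a Polish space $\mathcal X$, with the weak topology.

A random family $\{G_s:s\in S\}$ in $M$, or its law, is **dimension-free** if it is continuous in probability and the law of $(G_{s_1},\ldots,G_{s_m})$ depends only on the distances $|s_i-s_j|$. Thus it is stationary and isotropic on every $\mathbb R^q$. We assume neither discreteness nor any latent structure.

A **factor PSBP** is given by

$$G_s=\sum_{l=1}^\infty w_l(s)\delta_{\theta_l},\qquad w_l(s)=\Phi(\alpha_l(s))\prod_{r<l}\{1-\Phi(\alpha_r(s))\},$$

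$$\alpha_l(s)=\mu+\langle v_l,V(s)\rangle+\sqrt{1-|v_l|^2}\;\epsilon_l(s).\tag{1}$$

Here $V=(V_1,\ldots,V_d)$, and all the $V_j$ and $\epsilon_l$ are independent centered Gaussian processes with covariance $\exp(-\lambda|s-s'|^2/2)$. The pairs $(\theta_l,v_l)$, with $|v_l|\le1$, are independent and identically distributed, and independent of these processes. No hyperpriors are used.

Each $\alpha_l$ is marginally a Gaussian process with mean $\mu$ and unit variance. Setting $v_l=0$ gives the latent Gaussian process model of Rodríguez & Dunson (2011, Section 3.1).

THEOREM 1 (UNIVERSALITY). *A family $\{G_s:s\in S\}$ that is continuous in probability is dimension-free if and only if some sequence of factor PSBPs converges to it in finite-dimensional distributions.*

The proof is in Appendix A. The approximation carries over to inference.

COROLLARY 1. *Let the density $k(y\mid\theta)$ be bounded and continuous in $\theta$ for each $y$, and fix the locations of $n$ conditionally independent observations. Along the sequence in Theorem 1, the marginal law of the data converges in total variation. At any data with positive limiting marginal density, the posterior finite-dimensional distributions of $\{G_s\}$ converge weakly.*

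Indeed, the likelihood $\prod_i\int k(y_i\mid\theta)G_{s_i}(d\theta)$ is a bounded continuous function on $M^n$. Scheffé's lemma gives the first claim and Bayes' formula the second.

Dependence among the sticks cannot be dropped, however the atoms are chosen.

PROPOSITION 1. *Let $\mathcal X=\{0,1\}$. Consider PSBPs with arbitrary fixed constant atoms and independent Gaussian processes $\alpha_l$, each having a constant mean and a covariance that is a nonincreasing function of distance. There is a dimension-free prior that is not a limit of mixtures of these PSBPs.*

The example and proof are in Section 4.2.

## 3. Classification of dimension-free priors

We work on the dense set $S_0=\{s\in S:|s|^2\in\mathbb Q\}$, which determines a dimension-free prior by continuity. The results of this section use only that $M$ is Polish, so they also cover real-valued and categorical random fields.

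### 3.1. Gaussian components

For $\lambda\ge0$ and $s,s'\ne0$, put

$$\kappa_\lambda(x)=\frac{e^{\lambda x}-1}{\lambda}=\sum_{i\ge1}\frac{\lambda^{i-1}x^i}{i!},\qquad r_\lambda(s,s')=\frac{\kappa_\lambda(\langle s,s'\rangle)}{\sqrt{\kappa_\lambda(|s|^2)\,\kappa_\lambda(|s'|^2)}},$$

with $\kappa_0(x)=x$. For $\lambda>0$, this is the correlation of a process with covariance $\exp(-\lambda|s-s'|^2/2)$, conditioned on its value at the origin. For $\lambda=0$ it is the correlation of a Gaussian linear predictor.

Let $\Lambda$ be a nonnegative self-adjoint operator, possibly unbounded, on $\mathcal H=\mathbb R^d$ or $\ell^2$. Let $Y(s)=(Y_1(s),Y_2(s),\ldots)$ be the centered Gaussian field with cross-covariance operator $r_\Lambda(s,s')$. Each $Y(s)$ is a standard normal sequence. If $\Lambda$ is diagonal, the coordinates are independent fields with correlations $r_{\lambda_j}$. For a standard normal sequence $z$ we write $z(h)=\sum_jh_jz_j$, and bounded operators act on $z$ through these series.

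Take a point $F_0\in M$ and Borel maps $F_t$ into $M$ for rational $t>0$. A **component** is the law $Q_{\Lambda,F}$ of

$$X(0)=F_0,\qquad X(s)=F_{|s|^2}(Y(s)),\quad s\in S_0\setminus\{0\}.\tag{2}$$

The pair $(\Lambda,F)$ is *minimal* if there is no proper closed subspace $\mathcal H_0$, reducing $\Lambda$, such that every $F_t(z)$ is almost surely a function of $\{z(h):h\in\mathcal H_0\}$.

Components are rotation-invariant, and are continuous in probability on each sphere about the origin. We therefore identify them with laws on the countable set $D\subset S_0$ of points with algebraic coordinates.

Let $\iota_1,\iota_2,\ldots$ embed $S$ into disjoint sets of coordinates. Since $r_\Lambda$ vanishes at orthogonal points, the fields $X\circ\iota_j$ are independent with law $Q$ when $X\sim Q$. Hence

$$\widehat Q(X):=\lim_{n\to\infty}\frac1n\sum_{j=1}^n\delta_{X\circ\iota_j}=Q\quad\text{almost surely}.\tag{3}$$

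In particular, a mixture of components has a unique mixing measure.

### 3.2. Moving the origin

For $R\ge0$ let $\tau_Rs=(\sqrt R,s_1,s_2,\ldots)$, where the $s_j$ are the coordinates of $s$. This map preserves distances and adds $R$ to inner products. For rational $R>0$, the identity $\kappa_\lambda(R+x)=\kappa_\lambda(R)+e^{\lambda R}\kappa_\lambda(x)$ shows that $X\circ\tau_R$ again has the form (2). The operator $\Lambda$ is unchanged, and the maps become

$$F^\xi_t(z)=F_{R+t}\big(A_t\xi+(I-A_t^2)^{1/2}z\big),\qquad A_t=\left\{\frac{\kappa_\Lambda(R)}{\kappa_\Lambda(R+t)}\right\}^{1/2},$$

where $\xi$ is an independent standard normal sequence.

Let $T_R(Q,\cdot)$ be the distribution of the random component $Q_{\Lambda,F^\xi}$. By (3), it is the law of $\widehat Q(X\circ\tau_R)$, so it depends only on $Q$, and measurably so. Since $\tau_R\tau_{R'}$ and $\tau_{R+R'}$ produce the same inner products, $T_RT_{R'}=T_{R+R'}$.

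THEOREM 2 (CLASSIFICATION).

*(a) The restriction to $S_0$ of any dimension-free prior is a mixture $\int Q\,\pi(dQ)$ of components. The measure $\pi$ is unique and satisfies*

$$\pi(dQ)\,T_R(Q,dQ')=\pi(dQ')\,T_R(Q',dQ)\qquad\text{for all rational }R>0.\tag{4}$$

*(b) If a probability measure $\pi$ on components satisfies (4), its mixture extends to a unique dimension-free prior.*

*(c) One realization on $D$ determines its component $Q$ almost surely. In a minimal representation of $Q$, the operator $\Lambda$ is unique up to orthogonal equivalence.*

The proof is in Appendices B and C. Rotations alone permit latent fields with arbitrary power series kernels. Translations force the coefficients of these series to be moments of a spectral measure, and this produces $\Lambda$.

### 3.3. Priors with finitely many latent processes

In finite dimensions, (4) can be solved. Draw $\vartheta=(d_0,d_1,\lambda_1,\ldots,\lambda_{d_1})$ from any distribution, with integers $d_0,d_1\ge0$ and $\lambda_j>0$. Given $\vartheta$, draw independently:

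- a $d_0\times\infty$ matrix $W$ of independent standard normals;
- independent centered Gaussian processes $V_j$ with covariances $\exp(-\lambda_j|s-s'|^2/2)$, for $j\le d_1$;
- a jointly measurable random map $f:\mathbb R^{d_0}\times\mathbb R^{d_1}\to M$ that is stationary in its first argument.

Then set

$$G_s=f(Ws,V(s)).\tag{5}$$

THEOREM 3. *The laws of the form (5) are exactly the dimension-free priors for which $\pi$-almost every component has a representation with finite-dimensional $\mathcal H$.*

The proof is in Appendix D.

## 4. Illustrations

### 4.1. Dependent atoms and covariances

The spatial Dirichlet process of Gelfand et al. (2005) with Matérn atoms is dimension-free. So is the PSBP with exponential correlation. Theorem 1 reproduces both priors, to any accuracy on any finite design, using constant atoms and one squared exponential kernel. Within the dimension-free class, dependence carried by the atoms can always be moved approximately into probit weights.

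Theorem 2 also explains Schoenberg's representation. For bounded continuous $\varphi$, put $\bar\varphi(Q)=\varphi(F_0)$. Then

$$\mathsf E\,\varphi(G_0)\varphi(G_s)=\langle\bar\varphi,T_{|s|^2}\bar\varphi\rangle_{L^2(\pi)},\qquad s\in S_0\setminus\{0\},$$

and the spectral theorem expresses this as a mixture of squared exponentials.

### 4.2. Two periodic priors

Let $\mathcal X=\{0,1\}$ and $p_s=G_s(\{1\})$. Take $U$ uniform on $[0,2\pi]$.

For $p_s=\{1+\cos(|s|^2+U)\}/2$, the components are deterministic and $T_R$ adds $R$ to the phase. The mixing measure is invariant under $T_R$, but the prior is not translation-invariant. Thus (4) cannot be weakened to invariance of $\pi$.

Next let $p_s=\{1+\cos(Ws+U)\}/2$, with $d_0=1$. This has the form (5), so it is dimension-free. We use it to prove Proposition 1. Fix $|s_1-s_3|=|s_2-s_3|=2$, put $x=|s_1-s_2|^2$, and define

$$J(x)=\mathsf E\{p_{s_1}p_{s_2}(2p_{s_3}-1)^2\}.$$

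Averaging over $U$ and $W$, and using $|s_1+s_2-2s_3|^2=16-x$, gives

$$J(x)=\tfrac18+\tfrac1{16}e^{-x/2}+\tfrac1{32}e^{-(16-x)/2}.$$

In particular, $J(16)>J(8)$.

For a finite PSBP as in Proposition 1, write $p_s=\Psi(\alpha(s))$. The derivative $\partial_l\Psi$ is everywhere nonnegative if $\theta_l=1$ and everywhere nonpositive if $\theta_l=0$. Changing $x$ changes only the covariances $\mathsf{Cov}(\alpha_l(s_1),\alpha_l(s_2))$. By Gaussian interpolation (Slepian, 1962), the derivative of $J$ in each of these is

$$\mathsf E\{\partial_l\Psi(\alpha(s_1))\,\partial_l\Psi(\alpha(s_2))\,(2p_{s_3}-1)^2\}\ge0.$$

Therefore $J(16)\le J(8)$. This inequality passes to infinitely many sticks, to mixtures and to limits, which proves the proposition.

## 5. Discussion

Among dimension-free priors, using latent Gaussian processes costs no generality, and using probit sticks with constant atoms costs none in the limit. Requiring the sticks to be independent is a real restriction.

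Our results do not cover isotropic priors that exist only up to some fixed dimension. Theorem 1 gives no rate, and its approximations use many small sticks, so it makes no claim about computational efficiency. The identification in Theorem 2(c) uses locations in infinitely many directions. Finally, when $\mathcal H$ is infinite-dimensional, (4) is necessary and sufficient, but we have no formula for its solutions as explicit as (5).

## A. Proof of Theorem 1

Throughout the appendices, a Polish state space is identified homeomorphically with a Borel subset of $C=[0,1]^{\mathbb N}$, and $\varphi$ denotes any coordinate of $C$. We use three standard facts.

(i) A field that is continuous in probability has a jointly measurable version on $\mathbb R^d$ or its unit sphere. If its law at $m$ points depends only on their inner products, or only on their distances, that dependence is continuous. To see this, realize a Gram matrix $\Sigma$ by the columns of $\Sigma^{1/2}$.

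(ii) Let $(z_j,z'_j)$ be independent standard normal pairs with correlations $\rho_j$. If $g$ has Hermite coefficients $g_\beta$, then

$$\mathsf E\,g(z)g(z')=\sum_\beta g_\beta^2\prod_j\rho_j^{\beta_j}.\tag{6}$$

Consequently, if $0\le g\le1$ and $0\le\rho_j\le r$ for all $j$,

$$\sum_{|\beta|>N}g_\beta^2\le\tfrac12\mathsf E\{g(z)-g(z')\}^2+r^N.\tag{7}$$

(iii) A probability measure carried by the image of a Borel map between Polish spaces is the image of a probability measure. This follows from the Jankov–von Neumann theorem (Kechris, 1995, Theorem 18.1).

The law of a factor PSBP depends only on distances, and this property passes to limits. For the converse, let $G$ be dimension-free.

**Step 1: approximation by functions of $V$.** We use a random embedding in the spirit of Johnson & Lindenstrauss (1984). Partition $\mathbb R^d$ by a uniformly shifted grid of cubes of side $d$. Define a random map $h_d:\mathbb R^d\to M$ by using an independent measurable copy of $G$ on each cube. Let $V$ be as in (1), independent of $h_d$, with $\lambda=d^{-5}$.

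The coordinates of $d^2\{V(s)-V(s')\}$ are independent centered normals with variance

$$2d^4\{1-e^{-\lambda|s-s'|^2/2}\}\sim|s-s'|^2/d.$$

So the distances between the points $d^2V(s_i)$ converge in probability to those between the $s_i$. The grid separates a given pair with probability at most $|s-s'|/\sqrt d$.

For continuous $\Psi$ on $C^m$, put

$$I_d=\mathsf E\big[\Psi\big(h_d(d^2V(s_1)),\ldots,h_d(d^2V(s_m))\big)\mid h_d\big],\qquad I=\mathsf E\,\Psi(G_{s_1},\ldots,G_{s_m}).$$

By (i), $\mathsf EI_d\to I$. Express $I_d^2$ using two independent copies $V,V'$. The probability that $d^2V(s_i)$ and $d^2V'(s_j)$ share a cube is at most $\Pr(|V_1(s_i)-V_1'(s_j)|\le1/d)\to0$. Hence $\mathsf EI_d^2\to I^2$, and $I_d\to I$ in $L^2$.

Along a subsequence, this convergence holds almost surely for all configurations in $D$ and a countable dense family of $\Psi$. Fix one such realization and put $f_d(x)=h_d(d^2x)$. These maps are deterministic, and $f_d(V(\cdot))\to G$ in finite-dimensional distributions on $D$.

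By (6), $\mathsf E\{\varphi(f_d(V(s)))-\varphi(f_d(V(s')))\}^2$ is nondecreasing in $|s-s'|$. Comparison with a close pair in $D$ shows that the fields are asymptotically equicontinuous in probability. The convergence therefore extends to $S$.

**Step 2: approximation by probit sticks.** Fix $d$, $\lambda$ and a Borel map $f:\mathbb R^d\to M$. It suffices to approximate $f(V(s))$ in probability by a factor PSBP built on the same $V$. The law of the error does not depend on $s$.

Give each stick, independently, a type $j\in\{1,\ldots,J\}$ with probability $p_j$. A stick of type $j$ has an atom drawn from $H_j\in M$ and loading $v^{(j)}=2b_j/A$, where $b_j\in\mathbb R^d$. Set $\mu=-A$ and let $A\to\infty$.

Condition on $V(s)=x$. The pairs $(\theta_l,u_l)$, with $u_l=\Phi(\alpha_l(s))$, are then independent and identically distributed. Mills' ratio gives

$$\mathsf E(u_l\mid\text{type }j)=\Phi\left(\frac{-A+\langle v^{(j)},x\rangle}{\sqrt{2-|v^{(j)}|^2}}\right)\sim\Phi(-A/\sqrt2)\,e^{\langle b_j,x\rangle-|b_j|^2/2}.$$

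Also $\Phi(a)^2\le\Phi(\sqrt2a)$, because two independent normals below $a$ have their average below $a$. Thus $\mathsf Eu_l^2\le e^{-A^2/3+o(A^2)}$, whereas $\mathsf Eu_l=e^{-A^2/4+o(A^2)}$.

Denote the resulting PSBP by $G^A$. For bounded continuous $\psi$ on $\mathcal X$, we have $G^A_s(\psi)=u_1\psi(\theta_1)+(1-u_1)G'(\psi)$, where $G'$ is a conditionally independent copy of $G^A_s$. Taking conditional moments,

$$\mathsf EG^A_s(\psi)=\frac{\mathsf E\,u_1\psi(\theta_1)}{\mathsf Eu_1},\qquad\mathsf{Var}\,G^A_s(\psi)\le4\|\psi\|_\infty^2\frac{\mathsf Eu_1^2}{\mathsf Eu_1}\to0.$$

Hence $G^A_s$ converges in probability to the mixture of the $H_j$ with weights proportional to $p_je^{\langle b_j,x\rangle-|b_j|^2/2}$.

By Lusin's theorem, $f$ is uniformly continuous on a compact set of Gaussian measure close to one. Let $x_1,\ldots,x_J$ be a fine net in this set. Choose

$$H_j=f(x_j),\qquad b_j=Bx_j,\qquad p_j\propto e^{|b_j|^2/2-B|x_j|^2/2}.$$

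The limiting weights are proportional to $e^{-B|x-x_j|^2/2}$, as in the logit approximations of Norets (2010). As $B\to\infty$ they select the nearest $x_j$ for almost every $x$. This approximates $f$ in Gaussian measure, and combining the two steps proves the theorem. ∎

## B. Rotation-invariant fields

Let $\mathbb S$ be the unit sphere of $S$. Let $Z_{kj}$, for $k,j\ge1$, be independent centered Gaussian fields on $\mathbb S$ with covariances $\langle u,u'\rangle^k$. Write $\gamma$ for the law of the array $Z(u)$, and $P_F$ for the law of the field $F(Z(\cdot))$.

Let $K=\bigoplus_kK_k$, where $K_k$ has orthonormal basis $(\varepsilon_{kj})_j$. A linear isometry $O:K\to K$ is *graded* if $OK_k\subset K_k$ for all $k$. Put $O^*z=(z(O\varepsilon_{kj}))_{k,j}$.

LEMMA 1. *(a) Let $X$ be a Polish-valued field on $\mathbb S$, continuous in probability, whose law depends only on inner products. Then $X$ has the law of $F(Z(\cdot))$ for a random $F$ independent of $Z$. The distribution of $P_F$ is unique.*

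*(b) If $P_F=P_{F'}$, there are graded isometries $O,O'$ such that $F(O^*z)=F'(O'^*z)$ for $\gamma$-almost every $z$.*

The proof of (a) uses a limiting form of the polynomial decomposition of De & Servedio (2014), applied to correlated Gaussians by De et al. (2017). For Wiener chaos and hypercontractivity, see Janson (1997). We also need the following limit theorems (Nourdin & Peccati, 2012, Theorems 5.2.7 and 6.2.3).

- Multiple Wiener–Itô integrals $I_k(h_n)$ with symmetric kernels and convergent variances are asymptotically normal if $\|h_n\otimes_ah_n\|\to0$ for $0<a<k$ (Nualart & Peccati, 2005).
- A vector of multiple integrals of fixed orders, with convergent covariance matrix and asymptotically normal coordinates, is asymptotically jointly normal (Peccati & Tudor, 2005).

**Proof of (a).** Uniqueness follows as in (3). For existence, work with laws on the compact space $C^{D\cap\mathbb S}$. Put $W_d(u)=(Z_{11}(u),\ldots,Z_{1d}(u))$, and let $\mathcal P$ be the closure of the set of laws of $f(W_d(\cdot))$, over all $d$ and all Borel $f:\mathbb R^d\to C$.

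Take $W_d$ independent of $X$. By (i) and the law of large numbers, $X(W_d(\cdot)/|W_d(\cdot)|)$ converges in law to $X$. Conditioning on $X$ and using compactness, the law of $X$ is a mixture of elements of $\mathcal P$.

Fix distinct points $u_m\to u$ in $D\cap\mathbb S$. By Fatou's lemma, almost every $P$ in the mixture satisfies

$$\liminf_m\mathsf E_P\{\varphi(X(u))-\varphi(X(u_m))\}^2=0$$

for every coordinate $\varphi$. Fix such a $P$, and write it as the limit of the laws of $f_n(W_{d_n}(\cdot))$. By (7), the Hermite tails of $\varphi\circ f_n$ above degree $N$ vanish as $n\to\infty$ and then $N\to\infty$.

Fix a free ultrafilter on $\mathbb N$. Let $\mathcal W_k$ be the Hilbert space of $L^2$-bounded sequences $p=(p_n)$, with $p_n$ in the $k$th Hermite chaos on $\mathbb R^{d_n}$. Inner products are limits along the ultrafilter, and null sequences are identified with zero. Put $\mathcal W_{\le k}=\bigoplus_{j\le k}\mathcal W_j$. By hypercontractivity, multiplication $\mathcal W_{\le a}\times\mathcal W_{\le b}\to\mathcal W_{\le a+b}$ is continuous.

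For the same reason, any finite collection of variables $p_n(W_{d_n}(u))$ and $f_n(W_{d_n}(u))$ converges along the ultrafilter, in law and in all moments. Kolmogorov's theorem realizes the limits jointly as $p(u)$ and $X(u)$, with $X\sim P$. Each map $p\mapsto p(u)$ is linear, multiplicative and isometric. By the tail bound, $\varphi(X(u))$ is an $L^2$ limit of variables $p(u)$, with the same $p$'s for every $u$.

For $k\ge1$, call $p\in\mathcal W_k$ *primitive* if it is orthogonal to all products from $\mathcal W_a\times\mathcal W_{k-a}$, $0<a<k$. We need two properties.

First, monomials in primitive elements, with total order at most $k$, span a dense subspace of $\mathcal W_{\le k}$. By induction and continuity of multiplication, their closed span contains $\mathcal W_{\le k-1}$ and the products just mentioned. It therefore contains the order-$k$ parts of these products. The orthogonal complement of those parts in $\mathcal W_k$ consists of the primitive elements.

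Second, primitive elements give jointly Gaussian fields. Write $p_n=I_k(h_n)$ with $h_n$ symmetric. Since

$$\mathsf E\{I_k(h)I_a(g)I_{k-a}(g')\}=k!\,\langle h,g\otimes g'\rangle,$$

primitivity forces the operator norm of $h_n:(\mathbb R^{d_n})^{\otimes a}\to(\mathbb R^{d_n})^{\otimes(k-a)}$ to vanish along the ultrafilter. So does $\|h_n\otimes_ah_n\|\le\|h_n\|_{\rm op}\|h_n\|$. For any finite collection, apply the two limit theorems along a subsequence realizing the relevant ultrafilter limits. This gives joint normality. The covariance is $\langle p,p'\rangle\langle u,u'\rangle^k$ within order $k$, and zero across orders.

Countably many primitive elements suffice to approximate every coordinate of $X$. Take orthonormal bases of their closed spans, adding independent fields if needed, to obtain a copy of $Z$. Each $\varphi(X(u))$ is then an $L^2$ limit of polynomials in $Z(u)$ that do not depend on $u$. Thus $P=P_F$ for some $F$.

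The map $F\mapsto P_F$ is continuous for convergence in $\gamma$-measure, so (iii) provides a random $F$. It takes values in the original state space almost everywhere, because $X(u)$ does. Continuity in probability extends the representation to $\mathbb S$.

**Proof of (b).** Couple two copies $Z,Z'$ to be conditionally independent given the common field $F(Z(\cdot))=F'(Z'(\cdot))$. Rotations preserve the $\sigma$-field generated by that field, so $(Z,Z')$ is rotation-invariant. By (a), its law is a mixture of laws $P_{(\Psi,\Psi')}$.

By uniqueness in (a), for almost every pair both $\Psi(Z(\cdot))$ and $\Psi'(Z(\cdot))$ are copies of $Z$. Also $F\circ\Psi=F'\circ\Psi'$ almost everywhere. Fix such a pair.

By (6), a Hermite monomial with index $\beta$ contributes the power $\sum_{a,b}a\beta_{ab}$ of $\langle u,u'\rangle$ to a covariance. Only monomials for which this power equals $k$ can occur in $\Psi_{kj}$. In particular, $\Psi_{kj}=\sum_{n=1}^kI_n(\psi_n)$. For $h\in K$ and real $c$,

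$$\mathsf E\,\Psi_{kj}(z+ch)=\sum_{n=1}^kc^n\langle\psi_n,h^{\otimes n}\rangle.$$

The shift has relative entropy $c^2|h|^2/2$, and $\Psi_{kj}(z)$ is standard normal. The entropy inequality therefore gives

$$b\,|\mathsf E\,\Psi_{kj}(z+ch)|\le c^2|h|^2/2+b^2/2\qquad\text{for all }b>0.$$

The polynomial is thus bounded by $|c||h|$, so $\psi_n=0$ for $n\ge2$. Hence $\Psi_{kj}(z)=z(O\varepsilon_{kj})$ for orthonormal vectors $O\varepsilon_{kj}\in K_k$. The same argument applies to $\Psi'$. ∎

For a $C$-valued function $g$ of a standard normal sequence, let $L(g)$ be the smallest closed subspace $L$ such that $g(z)$ is almost surely a function of $\{z(h):h\in L\}$. It exists because this property means that every chaos kernel of $g$ lies in a tensor power of $L$. Explicitly, $L(g)$ is the closed span of the contractions of those kernels in all but one argument. It follows that

$$L(g\circ O^*)=O\,L(g).\tag{8}$$

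## C. Proof of Theorem 2

### C.1. The latent kernels

Let $G$ be dimension-free. Apply Lemma 1(a) to $u\mapsto(G_{\sqrt t\,u})_{t\in\mathbb Q_{\ge0}}$. This represents $G_{\sqrt t\,u}$ as $F_t(Z(u))$, with $F=(F_t)$ random. Almost surely $F_0$ is constant, because $Z$ is independent at orthogonal points. We show that $P_F$ is almost surely a component.

For each integer $R\ge1$, the field $G\circ\tau_R$ has the law of $G$. By the binomial theorem, jointly in $t,u,k,j$,

$$Z_{kj}\!\left(\frac{\tau_R(\sqrt t\,u)}{\sqrt{R+t}}\right)\overset{d}{=}\left(1+\frac tR\right)^{-k/2}\left[\xi_{kj}+\sum_{i=1}^k\left\{\binom ki\Big(\frac tR\Big)^i\right\}^{1/2}Z'_{i,(k,j)}(u)\right].$$

Here $Z'$ is a copy of $Z$ whose second index is enumerated by pairs, and $\xi$ is an independent standard normal array.

Conditioning on $F$ and $\xi$ gives a second representation of $G$, by maps $F^R$. For these, $L(F^R_t)$ lies in the closed span of the vectors

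$$\sum_{i=1}^k\left\{\binom ki\Big(\frac tR\Big)^i\right\}^{1/2}\varepsilon_{i,(k,j)},\qquad k,j\ge1.\tag{9}$$

By uniqueness in Lemma 1(a), almost every $F$ has the following property: for every $R$ there is such an $F^R$ with $P_F=P_{F^R}$. Fix such an $F$.

Choose an orthonormal basis of $L(F_t)$ for each rational $t>0$. List all these vectors as $x^a$, with corresponding values $t_a$, and let $x_i^a$ be the part of $x^a$ in $K_i$. By Lemma 1(b) and (8), there are $y^a\in L(F^R_{t_a})$ with $O'y^a=Ox^a$. Hence $\langle x_i^a,x_i^b\rangle=\langle y_i^a,y_i^b\rangle$ for all $i,a,b$.

Write $y_1^a=\sum_{k,j}c^a_{kj}\varepsilon_{1,(k,j)}$. By (9), this part determines all the others:

$$y_i^a=\sum_{k,j}c^a_{kj}\left\{\frac{t_a^{i-1}}{i!}\,p_{i,R}(k/R)\right\}^{1/2}\varepsilon_{i,(k,j)},\qquad p_{i,R}(\lambda)=\prod_{l=1}^{i-1}(\lambda-l/R)_+.$$

With $\nu^R_{ab}=\sum_{k,j}c^a_{kj}c^b_{kj}\delta_{k/R}$, we obtain

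$$\langle x_i^a,x_i^b\rangle=\frac{(t_at_b)^{(i-1)/2}}{i!}\int p_{i,R}\,d\nu^R_{ab}.$$

The left side does not depend on $R$, and $p_{i,R}(\lambda)\ge(\lambda-i)_+^{i-1}$. Every moment of $\nu^R_{aa}$ is therefore bounded uniformly in $R$. Moreover, $|\nu^R_{ab}|\le\nu^R_{aa}+\nu^R_{bb}$.

Along a diagonal subsequence, all the $\nu^R_{ab}$ converge weakly and in all moments to a positive semidefinite matrix of measures $(\nu_{ab})$ on $[0,\infty)$. Since $|p_{i,R}(\lambda)-\lambda^{i-1}|\le C_i(1+\lambda)^i/R$,

$$\langle x_i^a,x_i^b\rangle=\frac{(t_at_b)^{(i-1)/2}}{i!}\int\lambda^{i-1}\nu_{ab}(d\lambda).\tag{10}$$

Let $\mathcal H$ be the separable Hilbert space obtained from finite families $(g_a)$ of bounded Borel functions with inner product $\sum_{a,b}\int g_ag'_b\,d\nu_{ab}$. Let $\Lambda$ be multiplication by $\lambda$. The family equal to one at index $a$ and zero elsewhere defines $\eta^a\in\mathcal H$, and $\langle\eta^a,g(\Lambda)\eta^b\rangle=\int g\,d\nu_{ab}$.

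Summing (10) over $i$ with $a=b$ gives

$$\int\kappa_\lambda(t_a)\,\nu_{aa}(d\lambda)=t_a.\tag{11}$$

Thus $\zeta^a=t_a^{-1/2}\kappa_\Lambda(t_a)^{1/2}\eta^a$ is a unit vector. Now multiply (10) by $\langle u,u'\rangle^i$ and sum. The interchange of sum and integral is justified by (11) and Cauchy–Schwarz, and yields

$$\mathsf E\{Z(u)(x^a)\,Z(u')(x^b)\}=\big\langle\zeta^a,\;r_\Lambda(\sqrt{t_a}\,u,\sqrt{t_b}\,u')\,\zeta^b\big\rangle.$$

The Gaussian families $\{Z(u)(x^a)\}$ and $\{Y(\sqrt{t_a}\,u)(\zeta^a)\}$ therefore have the same law. Since $F_t(Z(u))$ is a fixed function of the variables with $t_a=t$, the law $P_F$ is a component.

The mixing measure $\pi$ is unique by (3). The pair $(\widehat Q(G\circ\tau_0),\widehat Q(G\circ\tau_R))$ has law $\pi(dQ)T_R(Q,dQ')$. Reflecting the first coordinate about $\sqrt R/2$ preserves distances and exchanges $\tau_0s$ with $\tau_Rs$. This proves (4), and part (a).

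### C.2. Sufficiency of detailed balance

Let $X$ be the mixture on $S_0$ under a measure $\pi$ satisfying (4). It is rotation-invariant. Since $\pi T_R=\pi$, the field $X\circ\tau_R$ has the law of $X$.

The $T_R$ are self-adjoint contractions of $L^2(\pi)$, and $T_R=T_{R/2}^2\ge0$. Hence $T_R=T_1^R$. With $\bar\varphi(Q)=\varphi(F_0)$, the spectral theorem gives a finite measure $m$ such that

$$\langle\bar\varphi,T_R\bar\varphi\rangle=c(R):=\int_{(0,1]}b^R\,m(db).$$

The function $c$ is defined and analytic for all real $R>0$.

Let $s,s'\in S_0$ have squared norms $t,t'>0$ and inner product $x$. Suppose first that $x$ is rational and $0<x<\min(t,t')$. The pair then has the same Gram matrix as $\tau_x(\sqrt{t-x}\,e_1)$ and $\tau_x(\sqrt{t'-x}\,e_2)$. Use invariance under $\tau_x$, and independence at orthogonal points within a component, to obtain

$$\mathsf E\,\varphi(X(s))\varphi(X(s'))=\langle T_{t-x}\bar\varphi,T_{t'-x}\bar\varphi\rangle=c(t+t'-2x).\tag{12}$$

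Schoenberg (1942) showed that a continuous positive definite function of $\langle u,u'\rangle$ on $\mathbb S$ is a power series with nonnegative summable coefficients. Apply this to the second moments of $\varphi(X(\sqrt t\,u))\pm\varphi(X(\sqrt{t'}\,u))$. By polarization, the left side of (12) is analytic for $|x|<\sqrt{tt'}$ and continuous at the endpoints. Thus (12) holds throughout this interval, with $c(0)$ read as $c(0+)$. It follows that

$$\mathsf E\{\varphi(X(s))-\varphi(X(s'))\}^2=2\{c(0+)-c(|s-s'|^2)\}.$$

This also holds when $s'=0$, by the definition of $c$ and the invariance of $\pi$.

So $X$ is uniformly continuous in probability and extends uniquely to $S$. Its marginal law is constant, so the extension takes values in $M$. It remains invariant under rotations and under $\tau_R$, now for all real $R\ge0$.

Finally, fix $a,s_1,\ldots,s_m\in S$. A planar rotation through an angle $O(R^{-1/2})$ takes $\tau_Ra$ to $\sqrt{R+|a|^2}\,e_1$. It takes $\tau_R(a+s_i)$ to within $o(1)$ of $\tau_{R+|a|^2}s_i$. Letting $R\to\infty$, the two invariances and uniform continuity show that $(X(a+s_i))_i$ and $(X(s_i))_i$ have the same law. This proves (b).

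### C.3. Identification

The first assertion of (c) is (3). For the second, let $(\Lambda,F)$ be minimal and identify $\mathcal H$ with a subspace of every $K_i$. Define isometries $J_t:\mathcal H\to K$ by

$$(J_t\zeta)_i=(t^i\Lambda^{i-1}/i!)^{1/2}\,\kappa_\Lambda(t)^{-1/2}\zeta.$$

Then $Y(\sqrt t\,u)(\zeta)$ can be realized as $Z(u)(J_t\zeta)$. Let the $\zeta^a$ list orthonormal bases of the spaces $L(F_t)$. The vectors $x^a=J_{t_a}\zeta^a$ satisfy (10) and (11), where the $\nu_{ab}$ are the spectral measures of $\Lambda$ at $\eta^a=t_a^{1/2}\kappa_\Lambda(t_a)^{-1/2}\zeta^a$.

Given a second minimal representation of the same component, Lemma 1(b) and (8) let us choose its bases so that the left sides of (10) agree. By (11) the measures have exponential moments, so they agree too. By minimality, the vectors $g(\Lambda)\eta^a$, with $g$ bounded, span a dense subspace. Hence $g(\Lambda)\eta^a\mapsto g(\Lambda')\eta'^a$ extends to an orthogonal equivalence. ∎

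## D. Proof of Theorem 3

Consider (5). Its law is rotation-invariant. It is also translation-invariant, because $V$ is stationary and, given $W$, the shift $Wa$ preserves the law of $f$. For $s\ne0$, the vector $(Ws,V(s))$ is continuous in probability and has a density that varies continuously in $L^1$. Lusin's theorem gives continuity in probability of $G$ there, and translation invariance gives it at the origin.

Given $\vartheta$, $f$ and $V(0)$, the coordinates of $Ws$ are $|s|Y_j(s)$ with $\lambda_j=0$. The coordinates of $V(s)$ are

$$e^{-\lambda_j|s|^2/2}V_j(0)+(1-e^{-\lambda_j|s|^2})^{1/2}Y_j(s).$$

The conditional law of $G$ is therefore a component with finite-dimensional $\mathcal H$.

Conversely, suppose that almost every component of $G$ is of this kind. By (iii), we may choose a random finite diagonal $\Lambda$, encoded by $\vartheta$, and a random $F$. Define $U_j(s)=|s|Y_j(s)$ if $\lambda_j=0$, and $U_j(s)=(1-e^{-\lambda_j|s|^2})^{1/2}Y_j(s)$ otherwise. Rescaling $F$, write $G_s=g_{|s|^2}(U(s))$.

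For integers $R>|s|^2$, put $s^R=\tau_{R-|s|^2}s$, so that $|s^R|^2=R$. The linear coordinates of $U(s^R)$ are $\sqrt{R-|s|^2}\,\xi+Ws$, with $\xi$ standard normal. Define

$$f_R(x,v)=g_R(\sqrt R\,\xi+x,\,v).$$

Fix linearly independent $s_1,\ldots,s_m$. Given $(\vartheta,F,\xi)$, the Gaussian vector $(U(s_i^R)-(\sqrt R\,\xi,0))_i$ converges in total variation to the nondegenerate vector $(Ws_i,V(s_i))_i$. Also $|s_i^R-s_j^R|\to|s_i-s_j|$. By (i),

$$\big(f_R(Ws_i,V(s_i))\big)_i\longrightarrow(G_{s_i})_i\quad\text{in law},\tag{13}$$

where $(W,V)$ is independent of $f_R$ given $\vartheta$.

Take two close, distinct unit vectors $s,s'$. Both $(Ws,V(s))$ and $(Ws',V(s'))$ are standard normal, with coordinate correlations in $[0,r]$ for some $r=r(\vartheta)<1$. By (7), (13) and continuity of $G$, the expected Hermite tail of $\varphi\circ f_R$ above degree $N$ vanishes as $R\to\infty$ and then $N\to\infty$. For each $(d_0,d_1)$, polynomials of degree at most $N$ form a finite-dimensional space. Hence $(\vartheta,f_R)$ is tight, with the topology of convergence in Gaussian measure on $f_R$.

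Let $(\vartheta,f)$ be a subsequential limit. By (13), the representation (5) holds in law at all linearly independent configurations. In particular, $f$ takes values in $M$ almost everywhere.

Translating the first argument of $f_R$ by $a$ replaces $\xi$ with $\xi+a/\sqrt R$. This changes the law of $(\vartheta,f_R)$ by $o(1)$ in total variation. Given $\vartheta$, the limit $f$ is therefore stationary in its first argument, as a function defined almost everywhere.

Define $f$ pointwise as the limit of its averages over balls of radius $1/n$, using a fixed point of $M$ wherever that limit fails to exist in $M$. This version is jointly measurable and commutes with translations, so it is stationary pointwise. Both sides of (5) are now continuous in probability, and linearly independent configurations are dense. The two laws agree on $S$. ∎
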